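\documentclass[prl,aps,onecolumn,amsmath,amssymb,amsfonts]{revtex4}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Exponential fixation times at fixed selection for snowdrift games\\ on connected scale-free networks with $\nu>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion theory predicts that the fixation time of snowdrift games on scale-free networks can be a stretched exponential of the population size $N$. We ask whether any wiring of a scale-free degree sequence with exponent $\nu>2$ retains this behavior when $N\to\infty$ at fixed selection strength. For the model of Assaf and Mobilia, in which fitness depends on the global density of cooperators, we prove that no connected wiring does. Under voter updating, and starting from a positive fraction of each type, the mean fixation time is $e^{\Theta(N)}$ on all connected graphs with a bounded degree moment of some order $p>1$. No assumption is made on expansion or on degree correlations, and the lower bound also holds for link and invasion updating. A bounded mean degree is not enough: on stars with legs of suitable logarithmic length, voter updating gives a true stretched exponential, whose exponent we determine as a function of the selection strength and the payoffs.
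\end{abstract}
\maketitle

When each of two competing types is favored while rare, a finite population stays mixed for a long time before a large fluctuation eliminates one of them. The standard example in evolutionary game theory is the snowdrift game (SG), whose mean fixation time (MFT) $\tau$ grows exponentially with the size $N$ of a well-mixed population~\cite{MA10}. On a network, hubs can reduce the effective population size, by an amount that depends on the update rule~\cite{ARS}. Assaf and Mobilia~\cite{AM12} proposed that SGs on scale-free networks, with degree distribution $\propto k^{-\nu}$, therefore display {\it anomalous fixation}, with $\ln\tau$ growing as a power of $N$ smaller than one. Sabsovich, Mobilia and Assaf~\cite{SMA17} later corrected this conclusion for the link dynamics used in Ref.~\cite{AM12}. They recovered it for voter updating, with an effective size $N^{2(\nu-2)/(\nu-1)}$ when $2<\nu<3$. Both works rely on a weak-selection diffusion approximation and on a mean-field description of the network. They leave open what happens on an actual graph when the selection strength is held fixed and $N$ grows.

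In this Letter we ask whether {\it some} wiring of a scale-free degree sequence makes anomalous fixation the true asymptotic law. The answer is not obvious for voter updating. A hub changes its state at a bounded rate however many nodes copy it, so a fluctuation that keeps a few hubs in one state is cheap and affects many individuals. The only lower bound we know for arbitrary connected graphs is the elementary martingale estimate $\ln\tau\gtrsim N/k_{\max}$, recalled below. For $k_{\max}\sim N^{1/(\nu-1)}$ this is itself a stretched exponential.

Our main result replaces $N/k_{\max}$ by $N$ on all connected graphs with a bounded degree moment of order $p>1$. This includes scale-free trees, such as those grown by the redirection algorithm used in Ref.~\cite{AM12}. We also exhibit trees with a bounded $k\ln k$ moment on which fixation is anomalous. The closest rigorous results known to us concern the contact process. Above the one-dimensional threshold, its lifetime is exponential on connected graphs of bounded degree~\cite{MMVY}, and at least $\exp[{\rm const}\cdot N/(\ln N)^{1+\varepsilon}]$ on all connected graphs~\cite{SV}. Those proofs pass to a spanning tree, since extra links can only help an infection. Here links also carry the competing type, and a different argument is needed.

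{\it The model.} Each of the $N$ nodes of a connected simple graph carries a cooperator ($\textsf{C}$, $\eta_i=1$) or a defector ($\textsf{D}$, $\eta_i=0$). We write $k_i$ for the degrees, $\mu_p=\sum_ik_i^p/N$ for their moments, and $\rho=\sum_i\eta_i/N$. The payoffs of an SG satisfy $c>a$ and $b>d$, and for selection strength $s>0$ the fitnesses are~\cite{AM12,SMA17}
\begin{equation}\label{fit}
f^C=1+s(b-d)(1-\rho),\qquad f^D=1+s(c-a)\rho .
\end{equation}
Cooperators are favored below $\rho_*=(b-d)/(b-d+c-a)$ and defectors above it. In continuous time, node $i$ copies each neighbor $j$ at rate $f/Q$, where $f$ is the fitness of the type at $j$. Here $Q=k_i$ for the voter model (VM)~\cite{inverse}, $Q=\mu_1$ for the link dynamics (LD), and $Q=k_j$ for the invasion process (IP). Our assumption on the degrees is
\begin{equation}\label{mom}
\mu_p\le M\qquad\text{for some fixed } p>1 \text{ and } M<\infty .
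\end{equation}
If the fraction of nodes of degree at least $k$ is ${\cal O}(k^{1-\nu})$ with $\nu>2$, then (\ref{mom}) holds for any $p\in(1,\nu-1)$.

\medskip
\noindent{\bf Theorem 1.} {\it Fix the payoffs of an SG, $s>0$, $p>1$, $M$ and $\delta>0$. There are $\kappa_1,\kappa_2>0$ and $N_0$, depending only on these, such that on every connected graph with $N\ge N_0$ and $\mu_p\le M$, and from every configuration with $\delta\le\rho\le1-\delta$, the MFT of the VM satisfies
\[
e^{\kappa_1N}\le\tau\le e^{\kappa_2N}.
\]
The lower bound also holds for the LD and the IP.}
\medskip

The main step is a statement about constant selection.

\medskip
\noindent{\bf Theorem 2.} {\it Consider the VM with $f^C=1+\gamma$ and $f^D=1-\gamma$, where $0<\gamma<1$. Given $p>1$, $M$, $\gamma$ and $\beta>0$, there are $\kappa>0$ and $N_0$ such that, on every connected graph with $N\ge N_0$ and $\mu_p\le M$,

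(i) from any configuration with $\sum_ik_i\eta_i\ge\beta N$, cooperators die out with probability at most $e^{-\kappa N}$;

(ii) a single cooperator placed at a uniformly random node takes over with probability at least $\kappa$.}
\medskip

A {\it spider} consists of a hub to which $k$ paths, called legs, of $L$ nodes each are attached. For $L=\lceil\ell\ln k\rceil$ it has $\mu_1<2$ and $\sum_ik_i\ln k_i/N\le2\ln2+1/\ell$.

\medskip
\noindent{\bf Theorem 3.} {\it Fix an SG, $s>0$ and $\delta>0$. Let $r=1+s\min(b-d,c-a)$ and fix $0<\ell<1/\ln r$. For the VM on the spider with $L=\lceil\ell\ln k\rceil$, started from any configuration with $\delta\le\rho\le1-\delta$,
\[
\ln\tau=N^{\ell\ln r+o(1)}\qquad\text{as } N=kL+1\to\infty .
\]}

{\it Effective potential.} We begin with Theorem 2, whose proof has two ingredients. The first is a potential that ignores all nodes of degree above a cutoff $K$. It shows that losing many cooperators within a limited time has probability at most $e^{-\theta\,\Theta(N)}$, where $\theta$ deteriorates as longer times, and hence larger $K$, are required. The second shows that a slow loss must consist of fast local losses, whose locations and times can be specified with little entropy. Iterating it leads to a cutoff that does not depend on $N$.

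Let $(\Delta g)_x=k_x^{-1}\sum_{y\sim x}(g_y-g_x)$ be the generator of the random walk. It is self-adjoint for $\langle g,g'\rangle=\sum_xk_xg_xg'_x$, and ${\cal E}(g)\equiv-\langle g,\Delta g\rangle=\sum_{\rm links}(g_x-g_y)^2$. We write $\vol U=\sum_{x\in U}k_x$. Node $i$ flips at rate $(1\pm\gamma)|\Delta\eta|_i$, with the upper sign for $\textsf{D}\to\textsf{C}$. The generator ${\cal L}$ of the VM thus satisfies
\begin{equation}\label{gen}
{\cal L}\eta=\Delta\eta+\gamma|\Delta\eta| .
\end{equation}
We may assume that $\alpha\equiv p-1\le1$. By (\ref{mom}), the total volume is at most $MN$, and $\vol\{i:k_i>k\}\le MNk^{-\alpha}$.

With a large real number $n$, called the {\it level}, we associate
\begin{equation}\label{par}
\epsilon=\frac1n,\qquad T=n^{40/\alpha},\qquad T'=n^4T,\qquad K=K(n)=(n^{10}T')^{1/\alpha},\qquad\theta=\frac1{nK}.
\end{equation}
Throughout, $N\ge K$ and levels exceed a constant that depends only on $p$, $M$ and $\gamma$.

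A {\it schedule} assigns to each node $x$ a deterministic time window $[t_x^-,t_x^+]\subset[0,\infty)$. A link is {\it cut} if its two ends have different windows. The schedule is {\it of level $n$} if all windows have length at most $e^{\sqrt n}$ and at most $N/K^3$ links are cut. Its {\it drop} is the random variable
\[
{\cal D}=\sum_xk_x\left[\eta_x(t_x^-)-\eta_x(t_x^+)\right].
\]
Fix a schedule of level $n$. We first decide which nodes the potential will ignore.

Let $R=(1-T\Delta)^{-1}$, so that $R_{xi}$ is the probability that the walk from $x$ is at $i$ at an independent exponential time of mean $T$. Then
\begin{equation}\label{ret}
R_{xi}\le R_{ii}\le3k_i/\sqrt T .
\end{equation}
The first inequality is the strong Markov property, and the second follows from a standard resistance argument. Indeed, $g_x=R_{xi}$ satisfies $\langle g,1\rangle=k_i$ and $T{\cal E}(g)\le k_ig_i$, so at most $2k_i/g_i$ nodes have $g_x>g_i/2$. If all nodes do, then $g_i\le2k_i/N$. Otherwise, by connectedness, $g$ falls by at least $g_i/2$ along a path of at most $2k_i/g_i$ links. Then ${\cal E}(g)\ge g_i^3/(8k_i)$, and $g_i^2\le8k_i^2/T$.

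Let $Z$ be the union of $B=\{i:R_{ii}>n^{-3}\}$, the nodes of degree above $K$, and the ends of cut links. Let $h_x$ be the probability that the walk from $x$ avoids $Z$ up to an exponential time of mean $T'$. Thus $h=0$ on $Z$ and $\Delta h=(h-1)/T'$ elsewhere. With $R'=(1-T'\Delta)^{-1}$, a union bound gives $1-h_x\le\sum_{i\in Z}R'_{xi}/R'_{ii}$. We always have $R'_{ii}\ge1/(1+T')$, and on $B$ we have $R'_{ii}\ge(T/T')R_{ii}>n^{-7}$. By (\ref{ret}), $\vol B\le3MNn^{-17}$, while $\vol(Z\setminus B)\le MNK^{-\alpha}+2N/K^2$. Hence
\begin{equation}\label{hsmall}
\langle1-h,1\rangle\le n^7\vol B+2T'\vol(Z\setminus B)\le Nn^{-9}.
\end{equation}

We partition the nodes outside $Z$ into {\it blocks} according to their windows. All neighbors of a block $U$ lie in $U\cup Z$. Let $\hat R$ be the analogue of $R$ for the walk killed on $Z$, and define the local density $u=\hat R\eta$. It satisfies $0\le u\le1$, with $u=0$ on $Z$ and $u-T\Delta u=\eta$ elsewhere. On a block $U$ it depends only on the states in $U$.

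We need a weight that is close to $1$ for most densities, but negligible on $Z$ and wherever cooperators fill their surroundings. With $S(z)=n^{-2}\ln(1+e^{n^2z})$, set
\begin{equation}\label{wdef}
w_x(v)=S(z)+vS'(z),\qquad z=h_x-\epsilon-v,\qquad0\le v\le1 .
\end{equation}
We have $\partial_vw_x=-vS''(z)$, $0<S''\le n^2S'$, $S'\le n^2S$, $S(z)\ge z$ and $S(1-\epsilon)\le1$. It follows that
\begin{gather}
0<w_x\le1,\qquad-n^2w_x\le\partial_vw_x\le0,\qquad S'(z)\le n^2w_x,\label{w1}\\
w_x\le2e^{-n/2}\ \text{ if } z\le-\epsilon/2,\qquad w_x\ge(h_x-\epsilon)S'(z)\ \text{ if } z\ge0 .\label{w2}
\end{gather}
From now on, $w_x$ without an argument means $w_x(u_x)$. For each block, define
\[
W_U=\sum_{x\in U}k_x\int_0^{u_x}w_x(v)\,dv,\qquad J_U=\sum_{x\in U}k_xw_x|u_x-\eta_x| .
\]
Here $W_U$ is the potential, and $J_U$ measures how mixed the block is. Let ${\cal J}=\sum_U\int J_U\,dt$, where each integral runs over the window of $U$.

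\medskip
\noindent{\bf Lemma 1.} {\it For every schedule of level $n$ and every initial configuration,}
\begin{equation}\label{lem1}
\EE\exp\left[\theta\left({\cal D}+\frac{\gamma}{4T}{\cal J}\right)\right]\le e^{6\theta MN/n}.
\end{equation}

\noindent{\it Proof.} Fix a block $U$. While estimating its drift we set $u=0$ outside $U$, which changes neither $u$ nor $\Delta u$ on $U$. A flip at $i\in U$ changes each $u_x$ by $\hat R_{xi}\le R_{ii}\le n^{-3}$. By (\ref{w1}) and self-adjointness, it changes $W_U$ by $\pm k_i\psi_i[1+{\cal O}(1/n)]$, where $\psi=\hat R(w1_U)\le1$. Since $\theta k_i\psi_i\le1/n$, the exponential can be linearized with a relative error of the same order, and (\ref{gen}) gives
\[
-\theta^{-1}e^{\theta W_U}{\cal L}e^{-\theta W_U}\ge\left\langle\psi,\Delta\eta+\tfrac\gamma2|\Delta\eta|\right\rangle .
\]
The map $y\mapsto y+\frac\gamma2|y|$ is increasing, and $\Delta\eta\ge\Delta(\eta1_U)$ on $U$. We may therefore replace $\eta$ by $\eta1_U$ on the right. The killed generator commutes with $\hat R$, so $\hat R\Delta(\eta1_U)=\Delta u=(u-\eta)/T$ on $U$. Using $\hat R|g|\ge|\hat Rg|$, we find
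\begin{equation}\label{dr1}
-\theta^{-1}e^{\theta W_U}{\cal L}e^{-\theta W_U}\ge\sum_{x\in U}k_xw_x(\Delta u)_x+\frac{\gamma}{2T}J_U .
\end{equation}

The form (\ref{wdef}) is chosen to control the first sum. Regard $z=h-\epsilon-u$ as a function on the whole graph. By the convexity of $S$,
\[
\langle S(z),\Delta u\rangle=\langle u,\Delta S(z)\rangle\ge\langle uS'(z),\Delta h-\Delta u\rangle .
\]
Rearranging, and using $\Delta h\ge-1/T'$ and (\ref{w1}), we get
\[
\langle w,\Delta u\rangle\ge-\frac{n^2}{T'}\sum_{x\in U}k_xw_xu_x .
\]
Outside $U$, the function $\Delta u$ is nonnegative and supported on $Z$, and $\sum_{x\notin U}k_x(\Delta u)_x\le\vol U$. As $z=-\epsilon$ on $Z$, these nodes contribute at most $2e^{-n/2}\vol U$ to the left side. Inside $U$, either $u_x>1-\epsilon/2$, in which case $w_x\le2e^{-n/2}$, or $u_x\le2n|u_x-\eta_x|$. The first sum in (\ref{dr1}) is thus at least $-2J_U/(nT)-4e^{-n/2}\vol U$, and
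\[
-\theta^{-1}e^{\theta W_U}{\cal L}e^{-\theta W_U}\ge\frac{\gamma}{4T}J_U-4e^{-n/2}\vol U .
\]
This provides a positive supermartingale for each block, which we run during the window of that block. A flip affects at most one block, so the product over blocks is also a supermartingale. Therefore
\begin{equation}\label{prod}
\EE\exp\Big[\theta\sum_U\big(W_U^--W_U^+\big)+\frac{\theta\gamma}{4T}{\cal J}\Big]\le\exp\big[4\theta MNe^{\sqrt n-n/2}\big]\le e^{\theta MN/n},
\end{equation}
where $W_U^-$ and $W_U^+$ are the values at the start and at the end of the window.

It remains to compare $W_U$ with the volume of the cooperators. We have $\sum_Uk_x(\eta_x-u_x)=\sum_Uk_x\eta_x(1-\hat R1)_x$, and $h\le\hat R1\le1$. By (\ref{w2}), $w_x(v)\ge h_x-2\epsilon$ for $v\le h_x-2\epsilon$, so that $\int_0^1[1-w_x(v)]dv\le2(1-h_x)+4\epsilon$. Consequently
\[
0\le\sum_{x\in U}k_x\eta_x-W_U\le\sum_{x\in U}k_x\left[3(1-h_x)+4\epsilon\right].
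\]
Together with $h=0$ on $Z$ and (\ref{hsmall}), this gives $\sum_U(W_U^--W_U^+)\ge{\cal D}-5MN/n$. Now (\ref{lem1}) follows from (\ref{prod}). $\square$
\medskip

For a given graph and initial configuration, let $P_n(\beta)$ be the supremum of $\PP({\cal D}\ge\beta N)$ over all schedules of level $n$. Since ${\cal J}\ge0$, ${\cal D}\ge-MN$ and $\theta K^3/T\ge K$, Lemma 1 implies
\begin{equation}\label{two}
P_n(\beta)\le e^{-\theta(\beta-6M/n)N},\qquad\PP({\cal J}>K^3N)\le e^{-N}.
\end{equation}

{\it Reduction of timescales.} The second bound in (\ref{two}) says that blocks are rarely mixed. We use it to shorten the windows while keeping almost all of the drop.

\medskip
\noindent{\bf Lemma 2.} {\it Let $m$ be a level, let $n=K(m)^3$, and suppose that $N\ge K(n)$. Then, for every $\beta$,}
\begin{equation}\label{rec}
P_n(\beta)\le e^{-N}+e^{3N/\sqrt n}\,P_m(\beta-3M/n).
\end{equation}

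\noindent{\it Proof.} Fix a schedule of level $n$. The parameters (\ref{par}) refer to level $n$.

We first select a deterministic set of nodes that are well separated from $Z$. By (\ref{hsmall}), ${\cal E}(h)=\langle h,1-h\rangle/T'\le N/T'$, so $\sum_{\rm links}|h_x-h_y|\le N\sqrt{M/T'}$. Averaging over thresholds, as in the proof of Cheeger's inequality, we find $\xi\in[\epsilon/2,\epsilon]$ such that at most $N/n^2$ links leave $G=\{h>1-\xi\}$. Note that $G\cap Z=\emptyset$. By the strong Markov property, the walk from $x$ visits $G^c$ before an exponential time of mean $T'$ with probability at most $(1-h_x)/\xi$. Since $T\le T'$,
\begin{equation}\label{hit}
\vol G^c\le\sum_xk_x\,\PP_x(\text{visit } G^c \text{ before an exponential time of mean } T)\le2Nn^{-8}.
\end{equation}

Next, choose $\sigma$ uniformly in $[0,K^5)$, independently of the dynamics. The points of $\sigma+K^5\mathbb{Z}$ in the interior of a window are its {\it checkpoints}, and they divide it into {\it cells}. Let $\Sigma$ be the sum of $J_U$ over all blocks $U$ and all their checkpoints. Its average over $\sigma$ is ${\cal J}/K^5$. For any trajectory with ${\cal J}\le K^3N$, at least half of the values of $\sigma$ therefore give
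\begin{equation}\label{Sig}
\Sigma\le2N/K^2 .
\end{equation}

Assume (\ref{Sig}). Call $x\in G$ {\it full} at a given time if $u_x>1-2\epsilon$. We give $x\in G$ a new window, namely the cell ending at the first checkpoint at which $x$ is not full, or the last cell if there is no such checkpoint. Nodes outside $G$ receive their first cell. We now check that the new windows have few cuts, that they retain the drop, and that there are few possibilities for them.

(a) {\it Cuts.} Suppose that $x\in G$ is not full and has $l$ full neighbors. Then $z_x\ge0$, so $w_x\ge1/3$ by (\ref{w2}). If $\eta_x=1$, then $|u_x-\eta_x|\ge2\epsilon$. If $\eta_x=0$, then $(1+T)k_xu_x=T\sum_{y\sim x}u_y$ gives $k_xu_x\ge l/2$. In both cases
\begin{equation}\label{loc}
\max(k_x\eta_x,\,l)\le2n\,k_xw_x|u_x-\eta_x| .
\end{equation}
Let $\Gamma_1$ be the set of links within $G$ whose ends receive different new windows. The ends of such a link have the same old window, and at some checkpoint exactly one of them is full. Thus $|\Gamma_1|\le2n\Sigma\le4nN/K^2$. Let $\Gamma$ consist of $\Gamma_1$, the old cut links and the links leaving $G$. Then $|\Gamma|\le N/n=N/K(m)^3$, and across any other link both the old and the new windows agree. Cells have length at most $K^5$, which is a fixed power of $m$ and so is below $e^{\sqrt m}$. The new windows thus meet the requirements of level $m$.

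(b) {\it Drop.} If the end of the window of $x\in G$ has moved, then $x$ is not full at the new end. By (\ref{loc}), the sum $\sum_xk_x\eta_x(t_x^+)$ increases by at most $\vol G^c+2n\Sigma$.

Let $H\subset G$ be the set of nodes whose starting time has moved, to $\tilde t_x$ say. Each $x\in H$ is full at time $\tilde t_x$, so
\[
(1-2\epsilon)\vol H\le\sum_{x\in H}\sum_yk_x\hat R_{xy}\,\eta_y(\tilde t_x).
\]
We split $\hat R_{xy}$ according to the path of the walk. A walk from $x\in H$ that neither leaves $G$ nor crosses $\Gamma_1$ ends at a node $y\in H$ with $\tilde t_y=\tilde t_x$. Since $\sum_xk_x\hat R_{xy}\le k_y$, such walks contribute at most $\sum_{y\in H}k_y\eta_y(\tilde t_y)$. With the stationary initial weights $k_x$, each link is crossed at total rate $2$. By (\ref{hit}), the other walks thus contribute at most $2Nn^{-8}+2T|\Gamma_1|$. The old contribution of $H$ to $\sum_xk_x\eta_x(t_x^-)$ was at most $\vol H$, so this sum decreases by at most $2MN/n+2Nn^{-8}+2T|\Gamma_1|$. Altogether, the drop decreases by at most $3MN/n$.

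(c) {\it Counting.} Given $\sigma$, the new windows are specified by $\Gamma$ and by one cell for each component of the graph with $\Gamma$ removed. There are at most $(eMn)^{N/n}$ choices of $\Gamma$. As the graph is connected, there are at most $N/n+1\le2N/n$ components, each with at most $e^{\sqrt n}$ available cells. The new windows hence belong to a list of at most $\frac12e^{3N/\sqrt n}$ schedules of level $m$. This list depends on $\sigma$ but not on the trajectory.

A union bound over the list, averaged over $\sigma$, gives
\[
\tfrac12\,\PP({\cal D}\ge\beta N,\ {\cal J}\le K^3N)\le\tfrac12\,e^{3N/\sqrt n}P_m(\beta-3M/n).
\]
With the second bound in (\ref{two}), this proves (\ref{rec}). $\square$
\medskip

{\it Fixation properties.} We can now prove Theorem 2(i), where we may take $\beta\le1$. Define levels by $n_{i+1}=K(n_i)^3$, and let $\theta_0=1/[n_0K(n_0)]$. We choose $n_0$, independently of $N$, so large that
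\[
\frac{6M}{n_0}+\sum_{i\ge1}\frac{3M}{n_i}\le\frac\beta2,\qquad\sum_{i\ge1}\frac3{\sqrt{n_i}}\le\frac{6}{K(n_0)^{3/2}}\le\frac{\theta_0\beta}4 .
\]
Let $j$ be the first index with $e^{\sqrt{n_j}}\ge N^3$. For large $N$, both $j$ and $K(n_j)$ are bounded by a power of $\ln N$, so that $K(n_j)\le N$. Applying Lemma 2 $j$ times, and then (\ref{two}) at level $n_0$, yields
\begin{equation}\label{final}
P_{n_j}(\beta)\le e^{\theta_0\beta N/4}\left(je^{-N}+e^{-\theta_0\beta N/2}\right)\le(j+1)e^{-\theta_0\beta N/4}.
\end{equation}
The schedule that gives every node the window $[0,N^3]$ is of level $n_j$. Its drop is at least $\beta N$ if cooperators die out by time $N^3$, so (\ref{final}) bounds the probability of that event.

For later times we use the degree-weighted number of cooperators, as in Refs.~\cite{ARS,DKPT}. Before absorption, (\ref{gen}) gives ${\cal L}\langle\eta,1\rangle=\gamma\langle|\Delta\eta|,1\rangle\ge2\gamma$. The mean absorption time from any state is thus at most $MN/(2\gamma)$. By Markov's inequality and the Markov property, absorption takes longer than $N^3$ with probability at most $2^{-\lfloor\gamma N^2/M\rfloor}$. This proves (i).

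For (ii) we use Harris's graphical construction~\cite{Harris}. From each neighbor of $i$, arrows that transmit either type arrive at $i$ at rate $(1-\gamma)/k_i$, and arrows that transmit only $\textsf{C}$ arrive at rate $2\gamma/k_i$. Let $Y$ be the set of nodes from which a single cooperator would survive forever, and hence take over. The process is additive, so an initial set of cooperators dies out exactly when it misses $Y$. If each node is a cooperator independently with probability $1/2$, the extinction probability is therefore $\EE\,2^{-|Y|}\ge2^{-\EE|Y|}$. By Hoeffding's inequality and (i) with $\beta=1/4$, it is exponentially small in $N$. Thus $\EE|Y|/N$ is bounded below, which is (ii). $\square$

We turn to Theorem 1. We may assume that $\delta<\min(\rho_*,1-\rho_*)$. There is then $r'>1$ such that $f^C/f^D\ge r'$ for $\rho\le\delta$ and $f^D/f^C\ge r'$ for $\rho\ge1-\delta$. Let $\pi_N$ be the largest extinction probability of $\lfloor\delta N\rfloor$ cooperators in the model with constant fitnesses $f^C=r'$ and $f^D=1$. Dividing all rates of the SG by $f^D$ does not change hitting probabilities. After this time change, the usual monotone coupling~\cite{Harris} keeps the SG above the constant-fitness model as long as $\rho\le\delta$. Hence $\lfloor\delta N\rfloor$ cooperators die out before their number reaches $\lfloor\delta N\rfloor+1$ with probability at most $\pi_N$, and the same holds for defectors. On average, fixation requires at least $1/\pi_N$ such attempts. Each contains a flip, and the total flip rate is at most $Nf_{\max}$, where $f_{\max}$ is the largest value in (\ref{fit}). For all three update rules, therefore,
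\begin{equation}\label{trial}
\tau\ge1/(Nf_{\max}\pi_N).
\end{equation}
For the VM, Theorem 2(i) with $(1+\gamma)/(1-\gamma)=r'$ and $\beta=\delta/2$ now gives the lower bound.

For the LD and the IP, the classical weights $y_i=1$ and $y_i=1/k_i$ suffice~\cite{ARS,Diaz}. In both cases $0<y_i\le1$, and $i$ copies $j$ at rate $fg_{ij}/y_i$ with $g_{ij}=g_{ji}$. Put $X=\sum_iy_i\eta_i$ and $\lambda=\frac12\ln r'$. In the constant-fitness model, a link with $\textsf{C}$ at $i$ and $\textsf{D}$ at $j$ contributes to $e^{\lambda X}{\cal L}e^{-\lambda X}$ the amount
\[
g_{ij}\left[\frac{e^{\lambda y_i}-1}{y_i}-r'\,\frac{1-e^{-\lambda y_j}}{y_j}\right]\le g_{ij}\lambda\left(e^\lambda-r'e^{-\lambda}\right)=0 .
\]
The extinction probability is thus at most $e^{-\lambda X}$, and $X\ge\lfloor\delta N\rfloor^2/(MN)$ by the Cauchy--Schwarz inequality. For the VM, this argument requires $y_i=k_i/k_{\max}$ and gives only the exponent $N/k_{\max}$ quoted above.

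For the upper bound in the VM, take $X=\langle\eta,1\rangle$ and $e^\lambda=f_{\max}+2$. In the SG, each $\textsf{CD}$ link contributes at least $e^\lambda-1-f_{\max}=1$ to $e^{\lambda X}{\cal L}e^{-\lambda X}$. Before absorption we thus have ${\cal L}e^{-\lambda X}\ge e^{-\lambda MN}$, and Dynkin's formula gives $\tau\le e^{\lambda MN}$. $\square$

{\it Anomalous fixation on spiders.} To prove Theorem 3, note that $r^L=N^{\ell\ln r+o(1)}=o(k)$.

For the upper bound, assume by symmetry that $b-d\le c-a$. Then $f^C\le r$ and $f^D\ge1$, so the cooperators are dominated by those of the model with constant fitnesses $r$ and $1$. In any non-absorbed state there is a defector within distance $L$ of the hub. It advances one step in a unit of time if the next node copies it and no other arrow reaches either node. The hub is thus made a defector within time $L$ with probability at least $(e^{-2r}/2)^L/k=N^{-{\cal O}(1)}$.

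If the hub is now frozen in state $\textsf{D}$, the legs evolve independently. Let $\chi$ be the lifetime of the cooperators in a leg. It is stochastically largest when they initially fill the leg. In that case the defectors form an interval next to the hub, which grows at rate at least $1/2$ and shrinks at rate at most $r/2$. The mean time $t_l$ to pass from length $l$ to $l+1$ obeys $t_0\le2$ and $t_l\le2+rt_{l-1}$, so $\EE\chi={\cal O}(r^L)$. In the unfrozen dynamics, each surviving leg converts the hub at rate at most $r/k$. The probability that the hub stays $\textsf{D}$ and all cooperators die within time $k$ is therefore at least
\[
\prod_{\rm legs}\EE\left[e^{-r\chi/k}\,1_{\chi\le k}\right]\ge\prod_{\rm legs}\left[1-\frac{(r+1)\EE\chi}{k}\right]\ge e^{-{\cal O}(r^L)} .
\]
Repeating this attempt gives $\ln\tau={\cal O}(r^L)$.

For the lower bound, fix $q\in(1,r)$ and decrease $\delta$ until $r'$ can be taken larger than $q$. Let $\lambda=r'/q-1$ and $\psi_i=\lambda q^{|i|}/k$, where $|i|$ is the distance to the hub. For large $k$ we have $k_i\psi_i\le\lambda$ at every node. Consider $F=\prod_i(1+k_i\psi_i)^{-\eta_i}$ in the model with constant fitnesses $r'$ and $1$. A link with $\textsf{C}$ at $i$ and $\textsf{D}$ at $j$ contributes to ${\cal L}F/F$ the amount
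\[
\psi_i-\frac{r'\psi_j}{1+k_j\psi_j}\le\psi_i-q\psi_j\le0 .
\]
The extinction probability is thus at most the mean of $F$ at time $L^2$. This mean can only increase if we remove the bias and freeze the hub in state $\textsf{D}$, which makes the legs independent.

With $\lfloor\delta N\rfloor$ cooperators, at least $\delta k/2$ legs initially contain one. Take such a leg, with a cooperator at distance $l$ from the hub. Its tip is $\textsf{C}$ at time $L^2$ if the ancestral random walk of the tip ends at that node without visiting the hub. Reflecting the leg at its tip and expanding in sines, we bound the probability of this from below by
\[
\frac1L\sum_{j=1}^{2L-1}e^{-L^2\left(1-\cos\frac{j\pi}{2L}\right)}\sin\frac{j\pi}2\,\sin\frac{j\pi l}{2L}\ge\frac1L\sin\frac{\pi l}{2L}\Big[e^{-\pi^2/8}-\sum_{j\ge3}je^{-j^2/2}\Big]\ge\frac1{4L^2}.
\]
Each cooperating tip multiplies $F$ by $(1+\lambda q^L/k)^{-1}\le1-\lambda q^L/(2k)$. Hence $\pi_N\le\exp[-\delta\lambda q^L/(16L^2)]$, and (\ref{trial}) gives $\ln\tau\ge N^{\ell\ln q+o(1)}$. Letting $q\uparrow r$ completes the proof. $\square$

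{\it Discussion \& conclusion.} At fixed selection strength, no connected wiring of a scale-free degree sequence with $\nu>2$ gives the SG (\ref{fit}) a stretched-exponential MFT, under any of the three update rules considered. By Theorem 2(ii), no such wiring can make the fixation probability of a randomly placed advantageous mutant vanish under the VM either. The spider shows how anomalous fixation does arise: a hub must keep its state for as long as the regions attached to it can hold out, and this time is exponential in their length. The resulting exponent $\ell\ln r$ depends on the game as well as on the graph.

These results do not contradict the diffusion theory of Ref.~\cite{SMA17} in a regime where $s$ tends to zero as $N$ grows. The constants produced by our proof are far from optimal, and they do not locate the size at which exponential growth becomes visible in simulations. We have not estimated which type fixes in the SG, and the reduction to constant selection uses the dependence of (\ref{fit}) on the global density. Finally, Theorems 1 and 3 place the borderline for anomalous fixation between a bounded $k\ln k$ moment and a bounded moment of order $p>1$. Its exact position remains open.

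\begin{thebibliography}{99}
\bibitem{inverse} Ref.~\cite{SMA17} implements the VM with the inverse fitness of the replaced individual. This divides all rates by $f^Cf^D$ and changes $\tau$ by a bounded factor, so Theorems 1 and 3 apply to that version too.
\end{thebibliography}

\end{document}
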